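\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode,fullpage,hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cost}{\mathsf{C}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\ub}{\mathrm{ub}}

\title{Selection Derivatives in Bilevel Time-of-Use Pricing:\\ a Short Proof without Active Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bulaich Mehamdi, van Ackooij, Brotcorne, Gaubert and Jacquet studied an electricity retailer whose clients shift a fixed daily energy over $T$ time steps and may decline the offer. They proved that the retailer's profit is an elementary selection of the prices, with a selection derivative computable in $O(T\log T)$ operations per client, when the supply cost is an elementary selection that can be evaluated and differentiated in $O(T)$ operations. We give a short, self-contained proof. A five-line algorithm computes the client's response, and the outcomes of its comparisons serve as the index of the selection. No active sets, tie-breaking argument or Jacobian formula are needed. We keep the assumption that each client's baseline is feasible, with daily energy strictly between its extreme values, and we drop the further non-degeneracy assumption of the original proof. With a linear-time median algorithm, the same argument lowers the bound to $O(T)$.
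\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

A retailer who sets hourly electricity prices has to predict two reactions: clients move consumption towards cheap hours, and some of them leave. Bulaich Mehamdi et al.~\cite{BM26} describe both in a bilevel model, which they optimize by stochastic gradient ascent. The profit is nonconvex and nonsmooth, so the method calls for a substitute for the gradient that is cheap and has a convergence theory. Their central result, \cite[Theorem~4.1]{BM26}, supplies one. It says that the profit is an elementary selection in the sense of Bolte and Pauwels~\cite{BP20}, and that a selection derivative costs $O(T\log T)$ operations per client.

The proof in~\cite{BM26} has three stages. The selection property is first deduced from the structure of polyhedral projections and from closure properties of elementary selections. A second, explicit selection is then built from up to $3^{T+1}$ \emph{phases}, each with its own active sets, multiplier and region. This stage uses a non-degeneracy assumption and a rule for overlapping regions. Finally, a sorting algorithm from the literature identifies the phase, and a Jacobian is computed on it.

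We show that the sorting algorithm is enough. Its branches already partition the price space. On each branch it evaluates a fixed formula, and reading that formula backwards gives the derivative.

\subsection{Contribution}

All results use the feasibility condition of~\cite{BM26} (Assumption~\ref{as:cons}). Those on the retailer also use the hypothesis on the supply cost (Assumption~\ref{as:cost}).
\begin{itemize}[leftmargin=0pt,itemindent=*]
\item \emph{Retailer's profit.} Theorem~\ref{th:main} is \cite[Theorem~4.1]{BM26} without the non-degeneracy assumption. It follows from the correctness of Algorithm~\ref{alg} and from Lemma~\ref{le:trace}, both proved here. From outside we use only merge sort, the chain rule, and the existence, uniqueness and continuity of the projection onto a nonempty closed convex set.
\item \emph{Client's response.} The same algorithm gives the piecewise structure and the complexity of the response (Theorem~\ref{th:client}), that is, \cite[Theorem~3.1 and Corollary~3.2]{BM26}. The optimality system of \cite[Theorem~3.6]{BM26} follows as well (Corollary~\ref{co:kkt}).
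\item \emph{Linear time.} Since the selection is read off the algorithm, a faster algorithm gives a faster derivative. We obtain $O(T)$ operations per client (Corollary~\ref{co:linear}).
\end{itemize}

\subsection{Related Work}

Both ingredients are classical. What this paper adds is the observation that together they replace the whole phase construction.
\begin{enumerate}[leftmargin=0pt,itemindent=*]
\item \emph{Projection onto a boxed simplex.} The search through sorted breakpoints in Algorithm~\ref{alg} goes back to Helgason, Kennington and Lall~\cite{HKL80}. The median search in Corollary~\ref{co:linear} is due to Brucker~\cite{Bru84}; see also~\cite{PK90,Kiw08}. Malaviya, Ferreira and Martins~\cite{MFM18} backpropagate through this projection in linear time. Like~\cite{BM26}, they use an active-set Jacobian that divides by the number of free coordinates.
\item \emph{Differentiation of programs.} Baur and Strassen~\cite{BS83} proved that a gradient costs a constant multiple of an evaluation, and we use Morgenstern's inductive argument~\cite{Mor85} for this fact. Bolte and Pauwels~\cite{BP20} introduced selection derivatives to model differentiation with frozen branches. They proved that backpropagation computes one for straight-line programs whose gates are continuous selections. Cost bounds for nonsmooth programs are in~\cite{BBPP23}, and a related piecewise analytic theory is in~\cite{LYRY20}. Lemma~\ref{le:trace} is a variant of these results in which the control flow may depend on the input and only the output has to be continuous.
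\end{enumerate}

Table~\ref{tab} compares the two proofs. Section~\ref{s:model} recalls the model, Section~\ref{s:client} treats the client, and Section~\ref{s:retailer} proves the main theorem.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & Proof in~\cite{BM26} & This paper\\
\midrule
Projection algorithm & cited & proved\\
Piecewise affine response & cited from~\cite{FP03} & read off the algorithm\\
Index of the selection & active sets and their regions & outcomes of the tests\\
Overlapping regions & lexicographic rule & do not occur\\
Derivative & Jacobian on each phase & backward pass\\
Non-degeneracy & $2^T$ conditions per client & not needed\\
\bottomrule
\end{tabular}
\caption{The two proofs of the main theorem.}
\label{tab}
\end{table}

\section{Electricity pricing model}\label{s:model}

We write $\Pi_A$ for the Euclidean projection onto $A$, $\one$ for the all-ones vector, and $w^+=\max(w,0)$. Elementary selections are defined in Appendix~\ref{app}.

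\subsection{Client's optimization problem}

We fix one of the $K$ clients and omit its index $k$. Its data are a baseline $x^0\in\R^T$ of total energy $E=\sum_t x^0_t$, consumption bounds $a,b\in\R^T$, parameters $\alpha,\beta>0$, and the value $\V^0$ of an outside offer.

\begin{assumption}[{\cite[Assumption~2]{BM26}}]\label{as:cons}
For every client, $a\le x^0\le b$ and $\sum_t a_t<E<\sum_t b_t$.
\end{assumption}

For prices $p\in\R^T$, put
\[
\X=\Big\{x\in[a,b]:\sum_t x_t=E\Big\},\qquad
\phi_p(x)=\langle p,x\rangle+\tfrac1{2\alpha}\|x-x^0\|^2,\qquad
\V(p)=\min_{x\in\X}\phi_p(x).
\]
The client chooses a consumption $x$ and a participation level $y$ by solving
\begin{equation}\label{CP}\tag{CP}
\min_{x\in\X,\ y\in[0,1]}\ \phi_p(x)\,y+\V^0(1-y)+\tfrac1{2\beta}y^2 .
\end{equation}
Theorem~\ref{th:client} will show that an optimal response is
\[
x^\star(p)=\Pi_\X(x^0-\alpha p),\qquad y^\star(p)=\Pi_{[0,1]}\big(\beta(\V^0-\V(p))\big).
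\]

\subsection{Retailer's objective}

Given a supply cost $\Cost:\R^T\to\R$ and weights $w_k$, the retailer's profit is
\[
F=\sum_{k=1}^K w_kF_k,\qquad F_k(p)=\big[\langle p,x_k^\star(p)\rangle-\Cost(x_k^\star(p))\big]\,y_k^\star(p).
\]

\begin{assumption}[{\cite[Assumption~1(3)]{BM26}}]\label{as:cost}
The cost $\Cost$ is an elementary selection, with index $\sigma$ and pieces $\Cost_i$. Its value $\Cost(x)$ and its selection derivative $\nabla\Cost_{\sigma(x)}(x)$ can be computed in $O(T)$ operations.
\end{assumption}

The wording in~\cite{BM26} mentions only the derivative. The proof there uses the value too, when it differentiates the product of cost and participation, so we make this explicit.

\subsection{Programs and traces}

As usual, arithmetic operations and comparisons on real numbers have unit cost.

\begin{definition}
A \emph{program} is a deterministic algorithm with input $u\in\R^d$ that handles real numbers through three instructions only:
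\begin{itemize}
\item an \emph{operation} stores the sum, difference or product of two operands;
\item a \emph{test} decides whether one operand is at most another;
\item a \emph{call} stores the value of $\Cost$ at $T$ operands.
\end{itemize}
An operand is an input, a stored number, or a \emph{constant}, meaning a number determined by the model data and the outcomes of earlier tests. The program has \emph{cost} $N\ge d$ if it always stops within $N$ steps, where bookkeeping is included and a call counts for $T$ steps. The \emph{trace} $\tau(u)$ lists the outcomes of the tests and the values of $\sigma$ at the arguments of the calls.
\end{definition}

A program of finite cost has finitely many traces. Inputs with the same trace go through the same instructions with the same constants.

\section{Mathematical properties of the client's response}\label{s:client}

Algorithm~\ref{alg} looks for a common shift $\gamma$ such that clipping $x^0-\alpha p+\gamma\one$ to the box gives total energy $E$. A scalar projection $\Pi_{[l,r]}(w)$ is computed with at most two tests: return $l$ if $w\le l$, otherwise $w$ if $w\le r$, otherwise $r$.

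\begin{algorithm}[ht]
\caption{Response of a client to the prices $p$}\label{alg}
\begin{algorithmic}[1]
\State $z\gets x^0-\alpha p$;\quad $n\gets0$;\quad $m\gets E-\sum_t a_t$
\State merge-sort the $2T$ pairs $(a_t-z_t,+1)$, $(b_t-z_t,-1)$ into $(s_j,\epsilon_j)$ with $s_1\le\dots\le s_{2T}$
\State \textbf{for} $j=1,2,\dots$: $n\gets n+\epsilon_j$;\quad $m\gets m+\epsilon_js_j$;\quad \textbf{stop if} $m\le n\,s_{j+1}$
\State $\gamma\gets(1/n)\,m$;\quad $x\gets\Pi_{[a,b]}(z+\gamma\one)$
\State $y\gets\Pi_{[0,1]}\big(\beta(\V^0-\phi_p(x))\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:client}
Let Assumption~\ref{as:cons} hold.
\begin{enumerate}
\item For every $p\in\R^T$, the point $x^\star(p)$ is the only minimizer of $\phi_p$ on $\X$. The solution set of~\eqref{CP} is $\{(x^\star(p),y^\star(p))\}$ if $y^\star(p)>0$, and $\X\times\{0\}$ otherwise. The maps $x^\star$ and $y^\star$ are continuous.
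\item Algorithm~\ref{alg} is a program of cost $O(T\log T)$ that computes $(x^\star(p),y^\star(p))$.
\item The map $x^\star$ is affine on each cell of a polyhedral subdivision of $\R^T$, and $y^\star$ is a polynomial of degree at most two on each cell of a semi-algebraic refinement of it.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1. Closed form.} Put $z=x^0-\alpha p$ and $\zeta=\beta(\V^0-\V(p))$. Up to an additive constant, $\phi_p(x)$ equals $\|x-z\|^2/(2\alpha)$, so its only minimizer on $\X$ is $x^\star(p)$. Up to an additive constant, the objective of~\eqref{CP} equals
\[
y\,\big(\phi_p(x)-\V(p)\big)+\tfrac1{2\beta}(y-\zeta)^2 .
\]
The pair $(x^\star(p),y^\star(p))$ minimizes both terms. Hence a feasible pair is optimal exactly when the first term vanishes and $y=y^\star(p)$, which gives the solution set. Projections are continuous, so $x^\star$, $\V(p)=\phi_p(x^\star(p))$ and $y^\star$ are continuous.

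\smallskip
\emph{2. Algorithm.} Since $\Pi_{[l,r]}(w)=l+(w-l)^+-(w-r)^+$, the excess energy after a shift by $s$ is
\begin{equation}\label{eq:R}
R(s):=\sum_t\Pi_{[a_t,b_t]}(z_t+s)-E=\sum_t a_t-E+\sum_{j=1}^{2T}\epsilon_j(s-s_j)^+ .
\end{equation}
After the $j$-th update in line~3 we thus have $R(s)=ns-m$ on $[s_j,s_{j+1}]$, and the test asks whether $R(s_{j+1})\ge0$. Assumption~\ref{as:cons} says that $R(s_1)<0<R(s_{2T})$. So the loop stops at some $j<2T$ with $R(s_j)<0\le R(s_{j+1})$. This forces $n>0$, and $\gamma=m/n$ is a root of $R$ in $(s_j,s_{j+1}]$.

For any root $\gamma$ of $R$, the point $\Pi_{[a,b]}(z+\gamma\one)$ lies in $\X$ and minimizes $\|x-z-\gamma\one\|^2$ over the larger set $[a,b]$. On $\X$ this function differs from $\|x-z\|^2$ by a constant. Therefore
\begin{equation}\label{eq:root}
R(\gamma)=0\quad\Longrightarrow\quad \Pi_{[a,b]}(z+\gamma\one)=x^\star(p),
\end{equation}
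and lines~4 and~5 are correct. The numbers $\epsilon_j$, $n$ and $1/n$ depend only on the outcomes of tests, so they are constants and the algorithm is a program. Line~2 costs $O(T\log T)$ and the other lines cost $O(T)$.

\smallskip
\emph{3. Pieces.} In lines~1--4 every product has a constant factor. For a given trace, all numbers in these lines are therefore affine in $p$, and each test checks the sign of an affine function. Over all traces, finitely many nonconstant functions arise in this way, and their zero sets form a hyperplane arrangement. On an open chamber the tests of lines~1--4 have fixed outcomes. So $x^\star$ is affine on the chamber and, by continuity, on its closure. These closures form the subdivision. On each of them $\zeta$ has degree at most two, and $y^\star$ equals $0$, $\zeta$ or $1$ according as $\zeta\le0$, $0\le\zeta\le1$ or $\zeta\ge1$.
\end{proof}

The next corollary is not used for the main theorem. It concerns the system behind the mixed-integer reformulation in~\cite{BM26}, which we write with $z=x^0-\alpha p$:
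\begin{equation}\label{eq:kkt}
\begin{gathered}
x_t+\lambda_t-\mu_t=z_t+\gamma,\qquad 0\le\lambda_t\perp b_t-x_t\ge0,\qquad 0\le\mu_t\perp x_t-a_t\ge0\qquad(1\le t\le T),\\
\textstyle\sum_t x_t=E,\\
y+\tfrac\beta\alpha(\lambda^y-\mu^y)=\beta(\V^0-\phi_p(x)),\qquad 0\le\lambda^y\perp1-y\ge0,\qquad 0\le\mu^y\perp y\ge0 .
\end{gathered}
\end{equation}

\begin{corollary}\label{co:kkt}
Under Assumption~\ref{as:cons}, a pair $(x,y)$ satisfies~\eqref{eq:kkt} for some multipliers if and only if it equals $(x^\star(p),y^\star(p))$. Suppose also that $a\ge0$, $\V^0\ge0$ and $p\in[p^{\lb},p^{\ub}]^T$ with $p^{\lb}\ge0$. Put $M^\mu=\alpha p^{\lb}+\min_t(a_t-x^0_t)$ and $M^\lambda=\alpha p^{\ub}+\max_t(b_t-x^0_t)$. Then the multipliers can be chosen so that
\[
M^\mu\le\gamma\le M^\lambda,\qquad \lambda_t,\mu_t\le M^\lambda-M^\mu,\qquad \lambda^y\le\alpha\V^0,\qquad \mu^y\le\alpha p^{\ub}E .
\]
If $a_t<b_t$ for all $t$, every choice obeys these bounds.
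\end{corollary}

\begin{proof}
For $l\le r$, consider the scalar system $v+\lambda-\mu=w$, $0\le\lambda\perp r-v\ge0$, $0\le\mu\perp v-l\ge0$. It forces $v=\Pi_{[l,r]}(w)$. It is solved by $\lambda=(w-r)^+$ and $\mu=(l-w)^+$, and only by these if $l<r$. So the first two lines of~\eqref{eq:kkt} say that $x=\Pi_{[a,b]}(z+\gamma\one)$ with $R(\gamma)=0$. By~\eqref{eq:root}, they are solvable exactly when $x=x^\star(p)$. The last line is then solvable exactly when $y=y^\star(p)$.

Every root of $R$ lies in $[s_1,s_{2T}]\subseteq[M^\mu,M^\lambda]$. The multipliers $\lambda_t=(\gamma-(b_t-z_t))^+$ and $\mu_t=((a_t-z_t)-\gamma)^+$ are positive parts of differences of points in this interval. Finally, $\lambda^y=\alpha(\V^0-\V(p)-1/\beta)^+$ and $\mu^y=\alpha(\V(p)-\V^0)^+$, where $0\le\V(p)\le\phi_p(x^0)\le p^{\ub}E$.
\end{proof}

The statement of \cite[Theorem~3.6]{BM26} has $\lambda^y\le\V^0$, while its proof gives $\lambda^y\le\alpha\V^0$. The factor is needed: $p=0$, $\V^0=2$, $\beta=1$ and $\alpha=3$ give $\lambda^y=3$.

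\section{Selection derivative of the retailer's objective}\label{s:retailer}

\begin{lemma}[The trace is an index]\label{le:trace}
Let Assumption~\ref{as:cost} hold, and let $f:\R^d\to\R$ be continuous and computed by a program of cost $N$. Then $f$ is an elementary selection whose index is the trace, and the corresponding selection derivative can be computed in $O(N)$ operations.
\end{lemma}

\begin{proof}
\emph{Selection.} Fix a trace $\theta$ that occurs. From the instructions it executes, remove the tests, and replace each call by the piece $\Cost_i$ recorded in $\theta$. What remains is a fixed list
\[
(v_1,\dots,v_d)=u,\qquad v_r=g_r(v_1,\dots,v_{r-1})\quad(d<r\le L),
\]
with every $g_r$ elementary. So each $v_r$ is an elementary function of $u$. Let $f_\theta$ be the one that is output. By induction along the run, $\tau(u)=\theta$ if and only if these functions satisfy the conditions recorded in $\theta$. Each condition is an inequality between two operands, or has the form $\sigma(\cdot)=i$. Hence $\{\tau=\theta\}$ is given by finitely many elementary equalities and inequalities, and $f=f_\theta$ on this set.

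\smallskip
\emph{Derivative.} Run the program at $u$, keeping the list and its values. Let $h_r$ be the output of the list as a function of $v_1,\dots,v_r$, viewed as independent variables. Then $h_L$ is a coordinate function and $h_d=f_{\tau(u)}$. Since $h_{r-1}(v)=h_r(v,g_r(v))$, the chain rule gives, at the stored values,
\[
\partial_ih_{r-1}=\partial_ih_r+\partial_rh_r\,\partial_ig_r\qquad(i<r).
\]
Passing from $\nabla h_r$ to $\nabla h_{r-1}$ thus changes only the entries that $g_r$ reads. This costs $O(1)$ for an operation. It costs $O(T)$ for a call, because there $\nabla g_r$ is given by the selection derivative of $\Cost$. Going from $r=L$ down to $r=d+1$ yields $\nabla f_{\tau(u)}(u)$ in $O(N)$ operations.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:cons} and~\ref{as:cost} hold. Then $F_1,\dots,F_K$ and $F$ are elementary selections on $\R^T$. Each $F_k$ has a selection derivative $\widehat\nabla F_k$ that can be computed at every $p$ in $O(T\log T)$ operations, and $\sum_k w_k\widehat\nabla F_k$ is a selection derivative of $F$.
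\end{theorem}

\begin{proof}
Let Algorithm~\ref{alg} end by returning $(\langle p,x\rangle-\Cost(x))\,y$. By Theorem~\ref{th:client}, this is a program of cost $O(T\log T)$ that computes the continuous function $F_k$, so Lemma~\ref{le:trace} applies. It also applies to $F$, computed by running the $K$ programs in turn. The trace is then the tuple of the $K$ traces, and its piece is the weighted sum of their pieces.
\end{proof}

\begin{remark}[Relation to phases]
The pieces we obtain are those of~\cite{BM26}. Indeed, $s_j<\gamma\le s_{j+1}$ when the loop stops, so $n$ counts the coordinates with $a_t<z_t+\gamma\le b_t$, which are those that line~4 leaves unclipped. Our derivative is therefore the one in~\cite{BM26}, for a particular resolution of ties.

To keep the set of free coordinates nonempty, \cite[Assumption~3]{BM26} requires $\sum_{t\in A}a_t+\sum_{t\notin A}b_t\ne E$ for every $A\subseteq\{1,\dots,T\}$. With the proportional bounds used in the experiments there, this excludes a flat baseline over $24$ hours, unless the data are perturbed. Here $n>0$ comes from the sign change of $R$.
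\end{remark}

\begin{corollary}\label{co:linear}
Under Assumptions~\ref{as:cons} and~\ref{as:cost}, Theorem~\ref{th:main} holds with $O(T)$ in place of $O(T\log T)$.
\end{corollary}

\begin{proof}
By~\eqref{eq:root} and Lemma~\ref{le:trace}, it suffices to find a root of $R$ by a program of cost $O(T)$. We use the theorem of~\cite{BFPRT73} that a median of $q$ numbers can be found by comparisons in $O(q)$ steps.

Leave the pairs $(s_j,\epsilon_j)$ unsorted. Maintain an interval $[l,r]$ with $R(l)<0\le R(r)$, a set $J$ of indices with $s_j\in[l,r]$, and numbers $n,m$ such that
\[
R(s)=ns-m+\sum_{j\in J}\epsilon_j(s-s_j)^+\qquad\text{on }[l,r].
\]
By~\eqref{eq:R} we can start with $l=\min_js_j$, $r=\max_js_j$, all indices, and $n,m$ as in line~1. In each round, take a median $c$ of $(s_j)_{j\in J}$ and evaluate $R(c)$. If $R(c)<0$, set $l=c$ and absorb the terms with $s_j\le c$, now affine, into $ns-m$. Otherwise set $r=c$ and delete the terms with $s_j\ge c$, now zero. A round costs $O(|J|)$ and removes at least half of $J$, so the total cost is $O(T)$. When $J$ is empty, $R(l)<0\le R(r)$ gives $n>0$, and $m/n$ is a root. As before, $n$ is a constant in the sense of programs.
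\end{proof}

\section{Concluding observations and perspectives}

The proof needs only that the profit is continuous and that a short program computes it. It therefore survives any continuous parametrization of the prices given by a program of cost $N$: Lemma~\ref{le:trace} applies to the composition and gives a selection derivative in $O(N+T)$ operations per client. Clipping the prices to their admissible box, as in~\cite{BM26}, is one example.

Two limitations remain. At points where a test is tied, a selection derivative depends on the chosen selection, and we do not claim that it is a Clarke subgradient. Also, the statements on stochastic gradient ascent in~\cite{BM26} combine the theorem reproved here with \cite[Theorem~4]{BP20}. We have not revisited that step.

\appendix
\section{Background: elementary selections}\label{app}

These notions are from~\cite{BP20}. A function is \emph{elementary} if it is given by a finite expression built from affine maps, the four arithmetic operations, $\exp$ and $\log$. It is smooth on its open domain, and a relation involving it is understood to fail outside that domain. Compositions of elementary functions are elementary by definition.

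An \emph{elementary index} is a map $\sigma$ from $\R^d$ to a finite set such that each level set is the solution set of finitely many equalities and inequalities between elementary functions.

A continuous function $f:\R^d\to\R$ is an \emph{elementary selection} if $f(u)=f_{\sigma(u)}(u)$ for all $u$, for some elementary index $\sigma$ and some elementary functions $f_i$, called its \emph{pieces}. The \emph{selection derivative} attached to this representation is $u\mapsto\nabla f_{\sigma(u)}(u)$.

\end{document}
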